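# When Does Locally Adaptive Federated Learning Settle? Critical Condition Numbers for FedSPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedSPS, each client takes $\tau$ gradient steps with its own Polyak stepsize, damped by a constant $c$, and a server averages the results. For heterogeneous clients, the existing theory confines the iterates to a neighbourhood of the optimum. We ask whether they have a limit inside it, as those of FedAvg do. Even with exact gradients and exact optimal values, the answer depends on the condition number $\kappa$ of the clients. For smooth strongly convex losses, the critical value of $\kappa$ lies between $2$ and $3$ for every $c\ge 1/2$ and every $\tau$, and both constants are best possible. For quadratic losses it is $\Theta(\min\{c,e^{\tau/c}\})$, uniformly in both parameters, and it tends to exactly $8$ as $\tau/c\to0$. Hence $\Theta(\kappa\log\kappa)$ local steps are necessary and sufficient for FedSPS to converge on all heterogeneous quadratic problems, and $c\asymp\tau/\log\tau$ tolerates the largest condition numbers.

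## 1 Introduction

Federated learning trains a shared model by alternating local optimization with averaging. In FedAvg [9], all clients use one stepsize. On smooth strongly convex losses, a small enough stepsize makes each noiseless round a contraction. The server model then converges for any data heterogeneity, condition number and number of local steps, although its limit may be biased.

Mukherjee, Loizou and Stich [10] proposed FedSPS, in which each client uses the Polyak stepsize [13, 8] of its own loss, divided by a constant $c$. Their Theorem 3 gives linear convergence under interpolation and convergence to a neighbourhood otherwise. It requires $c$ to be at least of order $\tau^2$, while their experiments favour a small constant $c$.

A neighbourhood bound cannot distinguish a biased limit from a model that moves forever. This matters both for stopping rules and for theory that describes local adaptivity through the fixed point of a round [15]. We therefore ask:

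> *(a) Without noise, does FedSPS converge to a point on heterogeneous strongly convex clients? (b) How must $c$ and $\tau$ be related for it to do so?*

**Contributions.** We study the critical condition number up to which convergence is guaranteed. The bounds do not depend on the dimension, the number of clients or the degree of heterogeneity.

- For smooth strongly convex clients, FedSPS always converges if $\kappa<2$. If $\kappa>3$, no choice of $c\ge1/2$ and $\tau$ guarantees convergence (Theorem 2).
- For quadratic clients, the critical condition number is $\Theta(\min\{c,e^{\tau/c}\})$ (Theorem 3). Both scalings of $c$ considered in [10] leave it bounded. The scaling $c=\tau/\log\tau$ raises it to the optimal order $\tau/\log\tau$.
- As $\tau/c\to0$, the two critical values tend to exactly $3$ and $8$ (Theorem 5).

### 1.1 Additional related work

**Polyak stepsizes.** Orvieto et al. [12] showed that the stochastic Polyak stepsize is biased without interpolation. Orabona and D'Orazio [11] gave non-convergence results for underestimated optimal values and for random sampling. Neither is present in our examples, which also persist for arbitrarily strong damping. For $c=1$, a Polyak step is a subgradient projection. Bauschke et al. [1, Proposition 8.2] proved that on the real line it is nonexpansive exactly when $ff''\le (f')^2$, which yields our constant $2$ in that case. Butnariu et al. [2] study inconsistent feasibility problems using subgradient projections with a self-adapting relaxation rule.

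**Dynamics of optimization methods.** Wang et al. [15] describe the limit of locally adaptive federated methods under the assumption that each client's update is a contraction. Our results show when that assumption can be guaranteed for Polyak steps. Charles and Rush [3] showed that local steps can produce non-conservative server dynamics. The closest analogue of our question concerns the heavy-ball method, which can cycle on strongly convex functions [6] and has a sharp critical condition number under Polyak's tuning [5].

## 2 Problem setup

The objective is $\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$. Let $\mathcal F_\kappa$ be the class of $C^2$ functions $f$ with $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ for some $\mu=\mu(f)>0$. Let $\mathcal Q_\kappa$ be its subclass of quadratics. A *federation* is a finite list of clients from one of these classes. Their minimizers are unrestricted.

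We consider FedSPS with full local gradients, exact optimal values $f_i^\star$, and an inactive stepsize cap $\gamma_b$. Throughout,
$$c\ge\tfrac12,\qquad h:=\tfrac1{2c}\in(0,1].$$
A local step and a communication round are the maps
$$G_f(x)=x-\gamma(x)\nabla f(x),\qquad \gamma(x)=\frac{f(x)-f^\star}{c\|\nabla f(x)\|^2},\qquad T=\frac1n\sum_{i=1}^nG_{f_i}^\tau,$$
where $G_f$ fixes the minimizer of $f$. A *run* is a sequence $(T^r(x_0))_{r\ge0}$.

The cap is inactive whenever $\gamma_b\ge h/\mu(f_i)$ for all $i$. Multiplying a loss by a positive constant does not change $G_f$. Our counterexamples therefore apply to any prescribed $\gamma_b>0$ after rescaling the losses.

**Definition (Critical condition numbers).** Let $\kappa_{\mathcal F}(c,\tau)$ be the supremum of those $\kappa$ for which every run converges, for every federation from $\mathcal F_\kappa$ in every dimension. Define $\kappa_{\mathcal Q}(c,\tau)$ in the same way for $\mathcal Q_\kappa$.

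The limit is not required to minimize the objective.

## 3 Background and motivation

Each Polyak step moves a client closer to its own minimizer. However, the stepsize depends on the current point, so nearby points can be pushed apart. Two clients with the same Hessian suffice for this to prevent convergence.

**Example 1 (Damping does not restore convergence).** Let $\tau=1$ and
$$f_\pm(x)=\tfrac12(x_1\mp8)^2+8(x_2\mp1)^2 .$$
FedAvg with a small stepsize converges to the global minimizer $0$. For FedSPS, put $A=\operatorname{diag}(1,16)$, $z=(8,1)$ and $P(y)=\frac{\langle y,Ay\rangle}{\|Ay\|^2}Ay$, with $P(0)=0$. Then
$$T(x)=x-\tfrac h2\big(P(x-z)+P(x+z)\big).$$
The map $P$ is odd. It is also injective, because it is homogeneous and the direction of $P(y)$ determines that of $y$. Thus $0$ is the only fixed point of $T$. Moreover,
$$DT(0)=I-\frac h{20}\begin{pmatrix}11&-48\\12&-16\end{pmatrix}$$
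has two non-real eigenvalues of squared modulus $1+h/4+h^2>1$. For every $c$, a run therefore converges only if it lands exactly on $0$.

## 4 Convergence analysis of FedSPS

All proofs are in the Appendix.

### 4.1 Smooth strongly convex clients

**Theorem 2 (Critical condition number for smooth losses).** Let $c\ge\frac12$ and $\tau\ge1$.

**(a) Convergence:** If $\kappa<2$, then for every federation from $\mathcal F_\kappa$ the map $T$ is a contraction with factor $\big(1-\frac{2-\kappa}{2c}\big)^\tau$.

**(b) Non-convergence:** If $\kappa>2+\min\{1,2c/\tau\}$, there is a federation from $\mathcal F_\kappa$ on $\mathbb R^2$ whose global minimizer is the only fixed point of $T$, and for which no run started in a certain punctured disc around that minimizer converges.

Consequently,
$$2\le\kappa_{\mathcal F}(c,\tau)\le2+\min\{1,2c/\tau\}.$$

The fixed point in (b) has no bias, so the failure is entirely one of stability. For the experimental setting $c=0.5$, $\tau=5$ of [10], the critical value lies in $[2,\,2.2]$.

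### 4.2 Quadratic clients

For quadratics, sufficiently many damped local steps restore contraction, even when individual steps expand distances.

**Theorem 3 (Critical condition number for quadratics).** There is an absolute constant $C_0$ such that the following hold for all $c\ge\frac12$, $\tau\ge1$ and $\kappa\ge1$.

**(a) Convergence:** If $c\ge C_0\kappa$ and $\tau\ge c\log(8\kappa)$, then for every federation from $\mathcal Q_\kappa$ the map $T$ is a contraction with factor $\exp\big(-\frac{\tau}{32c\kappa}\big)$.

**(b) Non-convergence:** If $\kappa\ge C_0\min\{c,e^{\tau/c}\}$, some federation from $\mathcal Q_\kappa$ in dimension at most $3$ has non-convergent runs.

Consequently,
$$\kappa_{\mathcal Q}(c,\tau)=\Theta\big(\min\{c,\,e^{\tau/c}\}\big).$$

**Corollary 4 (Local steps and the choice of $c$).** As $\kappa\to\infty$, the least $\tau$ for which some $c$ guarantees convergence on $\mathcal Q_\kappa$ is $\Theta(\kappa\log\kappa)$. As $\tau\to\infty$,
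$$\sup_c\kappa_{\mathcal Q}(c,\tau)=\Theta(\tau/\log\tau),$$
and $c=\tau/\log\tau$ attains this order.

**Comparison with [10].** A constant $c$ bounds the first term of the minimum, and $c\ge2\tau^2$ bounds the second. There is no conflict with the guarantees of [10], because the non-convergent runs stay bounded.

### 4.3 Exact thresholds in the small stepsize regime

**Theorem 5 (Strong damping).** As $\tau/c\to0$, uniformly over $\tau\ge1$,
$$\kappa_{\mathcal F}(c,\tau)\to3,\qquad \kappa_{\mathcal Q}(c,\tau)\to8 .$$

This covers $c\ge2\tau^2$ as $\tau\to\infty$. Theorem 2 gives $\kappa_{\mathcal F}\to2$ as $\tau/c\to\infty$, so neither constant in $2\le\kappa_{\mathcal F}\le3$ can be improved.

## 5 Conclusion

On heterogeneous clients, local Polyak stepsizes guarantee a limit only up to a critical condition number. For general smooth losses, tuning moves this number only between $2$ and $3$. For quadratics it can be made arbitrarily large, but this requires both damping and many local steps. We have not determined the exact thresholds at intermediate values of $\tau/c$. Our convergence results also do not cover sampling noise or an active cap.

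# Appendix

Section A computes the Jacobian of a local step and reduces non-convergence to a test on one client. Sections B, C and D prove Theorems 2, 3 and 5. Section D does not depend on Section C.

## A Technical preliminaries

When studying one client we normalize $\mu=1$ and $f^\star=0$, and write $G=G_f$. Then $2f\le\|\nabla f\|^2\le2\kappa f$, so
$$h/\kappa\le\gamma(x)\le h .$$
For a two-dimensional subspace $E$ with orthonormal basis $e,e'$, put $\operatorname{tr}_EM=\langle e,Me\rangle+\langle e',Me'\rangle$.

### A.1 The Jacobian of a local step

**Lemma 6.** Let $f\in\mathcal F_\kappa$ have minimizer $z$. For $x\ne z$, put $u=\nabla f(x)/\|\nabla f(x)\|$ and $H=\nabla^2f(x)$. Then
$$DG=I-\gamma H-2huu^\top+2\gamma uu^\top H=(I-2uu^\top)\big(I-\gamma H-2(1-h)uu^\top\big).\tag{1}$$
The map $G$ is $(1+h(\kappa-2))$-Lipschitz, and $\|G(x)-z\|^2\le(1-h/\kappa)\|x-z\|^2$. In particular, all runs of FedSPS are bounded.

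*Proof.* Formula (1) follows from $\nabla\gamma=2(hI-\gamma H)u/\|\nabla f\|$. Its first factor is a reflection. Its second factor is symmetric, with spectrum in $[-1-h(\kappa-2),\,1-h/\kappa]$. Since $-1/\kappa\le\kappa-2$, we get $\|DG\|\le1+h(\kappa-2)$.

Strong convexity and $\gamma\|\nabla f\|^2=2hf$ give
$$\|G(x)-z\|^2\le(1-\gamma)\|x-z\|^2-2(1-h)\gamma f(x).$$
This proves the distance bound and continuity at $z$, and hence the global Lipschitz bound. It also gives $\|T(x)\|\le q\|x\|+\mathrm{const}$ for some $q<1$. ∎

### A.2 From one client to a non-convergent federation

**Lemma 7 (Trace test).** Let $\kappa>1$, and let $\mathcal C$ be $\mathcal F_\kappa$ or $\mathcal Q_\kappa$. Suppose that $f\in\mathcal C$, that $G_f^\tau$ is differentiable at $y$, and that
$$|\operatorname{tr}_EDG_f^\tau(y)|>2$$
for some plane $E$. Then there are a federation from $\mathcal C$ on the same space, with global minimizer $0$, and a radius $R>0$ such that:

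- $T(E)\subset E$, and $0$ is the only fixed point of $T$ in $E$;
- no run started in $\{w\in E:0<\|w\|\le R\}$ converges.

*Proof.* Translate $f$ so that $y=0$, and identify $E$ with $\mathbb C$.

**Symmetrization.** For a client $\phi$, let $\Phi(w)$ be the orthogonal projection of $G_\phi^\tau(w)$ onto $E$. Fix $N\ge2$. Form the federation of all $\phi\circ U$, where $U$ acts on $E$ as an $N$-th root of unity and on $E^\perp$ as $\pm I$. By symmetry its global minimizer is $0$. Since $G_{\phi\circ U}=U^{-1}G_\phi U$, its round map preserves $E$, fixes $0$, and sends $w\in E\setminus\{0\}$ to
$$w\cdot\frac1N\sum_{\zeta^N=1}\frac{\Phi(\zeta w)-\Phi(0)}{\zeta w}.$$
The function $\theta\mapsto(\Phi(re^{i\theta})-\Phi(0))/(re^{i\theta})$ is bounded by $\operatorname{Lip}\Phi$ and is $2\operatorname{Lip}\Phi$-Lipschitz, for every $r>0$. Let $m_\phi(r)$ be its mean. As $N\to\infty$, the multiplier of $w$ above converges to $m_\phi(|w|)$, uniformly in $w\ne0$.

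Lemma 6 gives $\limsup_{r\to\infty}|m_\phi(r)|<1$. If $\Phi$ is differentiable at $0$, then
$$m_\phi(0+)=\tfrac12\big(\operatorname{div}\Phi(0)+i\operatorname{curl}\Phi(0)\big).$$
In particular, $|\operatorname{Re}m_f(0+)|>1$. Reflecting $\phi$ by complex conjugation on $E$ conjugates $m_\phi$. Replacing $\phi$ by $\phi(\cdot/s)$ replaces $m_\phi(r)$ by $m_\phi(r/s)$.

**A client with nonzero curl.** Take the centred quadratic with Hessian $\operatorname{diag}(1+\varepsilon,1-\varepsilon)$ on $E$ and $I$ on $E^\perp$. For $w=re^{i\theta}$ its gradient is $g=w+\varepsilon\bar w$, and
$$G(w)=w-\tfrac h2\big(w+\bar wg/\bar g\big)=w\big(1-h+ih\varepsilon\sin2\theta+O(\varepsilon^2)\big).$$
Put $j=1$ if $h<1$, and $j=\tau$ if $h=1$. As $\varepsilon\to0$, the field $\varepsilon^{-j}\big(G^\tau(w)-(1-h)^\tau w\big)$ converges locally uniformly to a nonzero real multiple of $w(i\sin2\theta)^j$. Up to sign, the curl of the latter field is $2\sin^j2\theta$ for odd $j$ and $\frac{d}{d\theta}\sin^j2\theta$ for even $j$. It is therefore not identically zero.

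Vanishing distributional curl is preserved under locally uniform limits. So for small $\varepsilon$, the Lipschitz map $G^\tau|_E$ has a point of differentiability with nonzero curl. Translating that point to $0$ gives $\psi\in\mathcal Q_\kappa$ such that $|\operatorname{Im}m_\psi|$ is bounded away from zero on some interval $(0,r_0]$.

**Mixing.** Combine the symmetrized federations of $f$, its reflection, and $\psi(\cdot/s)$, repeating clients to obtain rational weights. The limiting multiplier is
$$M(r)=(1-t)\operatorname{Re}m_f(r)+t\,m_\psi(r/s).$$
For a small rational $t>0$, there are $q<1$, $R_0$ and $B$, all independent of $s$, such that $|M(0+)|>1$, $|M|\le B$ everywhere, and $|M(r)|\le q$ for $r\ge R_0$. Set $R=(B+1)R_0$ and $s=R/r_0$. For large $N$, the actual multiplier $M_N(w)=T(w)/w$ satisfies:

- $|M_N|>1$ near $0$;
- $|M_N|\le B+1$ everywhere, and $|M_N|<1$ for $|w|\ge R_0$;
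- $\operatorname{Im}M_N\ne0$ for $0<|w|\le R$.

Hence the punctured disc is invariant, and $0$ is the only fixed point in $E$. A convergent run in the disc would tend to $0$, which the first property forbids. ∎

## B Proof of Theorem 2

Part (a) follows from Lemma 6 by composing and averaging.

For (b), fix a small $\varepsilon>0$. Choose an even $C^2$ function $\varphi_0$ with $\varphi_0(0)=0$, whose second derivative takes values in $(1,1+\varepsilon)$ and is strictly increasing on $[0,\infty)$. For $t>0$,
$$t\varphi_0'(t)-2\varphi_0(t)=\int_0^t(2s-t)\varphi_0''(s)\,ds>0 .$$
Thus the points $t_k=G_{\varphi_0}^k(1)$ are positive and strictly decreasing. Their stepsizes $\gamma_k$ lie in $[h/(1+\varepsilon),h]$.

Choose disjoint intervals in $(0,\infty)$ around $t_0,\dots,t_{\tau-1}$. In each, add to $\varphi_0''$ a thin continuous spike that raises it to a maximum of $\kappa$ at $t_k$. On each side of $t_k$, cancel the zeroth and first moments of that half of the spike with a linear combination of two fixed bumps supported away from $t_k$. These corrections tend to zero uniformly with the width of the spike.

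We obtain $\varphi$ with $1\le\varphi''\le\kappa$ and $\varphi''(t_k)=\kappa$ for $k<\tau$. It has the same value and derivative as $\varphi_0$ at $0$ and at these $t_k$, so the first $\tau$ steps are unchanged.

Let $f(x)=\varphi(x_1)+x_2^2/2$. By (1),
$$DG(t_k,0)=\operatorname{diag}(1-2h+\gamma_k\kappa,\ 1-\gamma_k).$$
As $\varepsilon\to0$, therefore,
$$\operatorname{tr}DG^\tau(1,0)\to(1+h(\kappa-2))^\tau+(1-h)^\tau .$$
By Bernoulli's inequality, this limit is at least $2+h\tau(\kappa-3)$ and at least $1+h\tau(\kappa-2)$. It exceeds $2$ under the hypothesis of (b), so Lemma 7 applies. ∎

## C Proof of Theorem 3

### C.1 Sensitivity lemma

Let $f(x)=\frac12\langle x,Ax\rangle$ with $I\preceq A\preceq\kappa I$, and let $x_0\neq0$. Along $x_k=G^k(x_0)$, write
$$f_k=f(x_k),\quad g_k=Ax_k,\quad u_k=g_k/\|g_k\|,\quad\gamma_k=\gamma(x_k),\quad\rho_k=\gamma_k\|g_k\|.$$
Put $\Lambda=\rho_\tau/\rho_0$ and $\delta=h\kappa+h^2\tau\sqrt\kappa$. When $h\kappa<1$, the matrices $N_k=I-\gamma_kA$ are positive definite, so no $x_k$ vanishes. In this section, $C$ and $O(\cdot)$ involve only absolute constants.

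The lemma says that, up to a small error, perturbations along the gradient are multiplied by $\Lambda$ and perturbations orthogonal to it contract. That contraction can be very weak, so the error must be measured against the contraction that actually occurs.

**Lemma 8.** Suppose $\delta$ is below a sufficiently small absolute constant. Then
$$\tfrac12e^{-\tau/c}\le f_\tau/f_0\le\min\{2e^{-\tau/c},\,e^{-\tau/(2c)}\}.\tag{2}$$
For $v_0\in\mathbb R^d$, put $a=\Lambda\langle u_0,v_0\rangle$ and $w_0=v_0-\langle u_0,v_0\rangle u_0$. Then
$$DG^\tau(x_0)v_0=a\,u_\tau+w_\tau+\xi,$$
where $w_\tau\perp u_\tau$ and $\|w_\tau\|^2\le e^{-\tau/(c\kappa)}\|w_0\|^2$. With $\Delta=\|w_0\|^2-\|w_\tau\|^2$ and $S=|a|+\sqrt\Delta$, the error satisfies
$$\|\xi\|\le C\sqrt\delta\,S,\qquad|\langle\xi,w_\tau\rangle|\le C\sqrt\delta\,S^2 .$$

*Proof.* **Stepsize estimates.** Put $p_k=\gamma_k\langle u_k,Au_k\rangle$ and $s_k=\gamma_k\|Au_k\|$. Since $\gamma_k=h\langle u_k,A^{-1}u_k\rangle$, Cauchy–Schwarz gives
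$$h\le p_k\le s_k\le\kappa\gamma_k\le\delta .$$
Expanding one step, and using $s_k^2\le\kappa\gamma_kp_k$, we have
$$\frac{f_{k+1}}{f_k}=1-2h+hp_k,\qquad\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=1-2p_k+s_k^2\le1-p_k.\tag{3}$$
Also,
$$\|(\gamma_kA-hI)u_k\|^2\le\kappa\gamma_k\big\langle u_k,(\gamma_kA)^{-1}(\gamma_kA-hI)^2u_k\big\rangle=\kappa\gamma_k(p_k-h).$$
Consequently $s_k^2\le2h^2+2\kappa\gamma_k(p_k-h)$ and $0\le s_k^2-hp_k\le2\delta(p_k-h)$. Dividing the two ratios in (3) gives
$$\frac{\gamma_{k+1}}{\gamma_k}=1+\frac{2(p_k-h)-(s_k^2-hp_k)}{1-2p_k+s_k^2},$$
and hence
$$1+(p_k-h)\le\frac{\gamma_{k+1}}{\gamma_k}=1+2(p_k-h)+O(s_k^2)\le2.\tag{4}$$

Let $\nu_k=\sqrt{h/\gamma_k}\in[1,\sqrt\kappa]$. Since $\rho_k^2=2h\gamma_kf_k$ and $f_k$ decreases, for $k\le\tau$ we have
$$\rho_\tau/\rho_k\le\nu_k,\qquad\nu_k\sqrt{\kappa\gamma_k}\le\sqrt\delta.\tag{5}$$
Telescoping $\gamma_j^2$ and $\|g_j\|^{-2}$ by means of (4) and (3) gives
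$$\sum_{j<k}\gamma_j^2(p_j-h)\le\gamma_k^2,\qquad\sum_{j<k}\frac{p_j}{\|g_j\|^2}\le\frac1{\|g_k\|^2}.\tag{6}$$
Likewise $\sqrt{\gamma_k}(p_k-h)\le3(\sqrt{\gamma_{k+1}}-\sqrt{\gamma_k})$, so
$$\sum_{k<\tau}\nu_ks_k^2\le2h^2\tau\sqrt\kappa+2\kappa\sqrt h\sum_{k<\tau}\sqrt{\gamma_k}(p_k-h)\le6\delta.\tag{7}$$
By (3) and (7), $\log(f_\tau/f_0)=-2h\tau+O(\delta)$. Together with $f_{k+1}\le(1-h)f_k$, this proves (2).

**The orthogonal part.** Define $w_{k+1}\perp g_{k+1}$ and $\beta_k\in\mathbb R$ by
$$N_kw_k=w_{k+1}+\beta_kg_{k+1},$$
and put $\omega_k=(\gamma_k\langle w_k,Aw_k\rangle)^{1/2}$. Then $\|w_{k+1}\|\le(1-h/\kappa)\|w_k\|$ and $\|w_{k+1}\|^2\le\|w_k\|^2-\omega_k^2$. This gives the stated bound on $w_\tau$, and also $\sum_{k<\tau}\omega_k^2\le\Delta$.

Cauchy–Schwarz in the $A$-inner product gives
$$\gamma_k|\langle Au_k,w_k\rangle|\le\sqrt{p_k}\,\omega_k,\qquad\gamma_k^2|\langle A^2u_k,w_k\rangle|\le\sqrt{\kappa\gamma_k}\,s_k\omega_k.$$
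Since $g_{k+1}=N_kg_k$, it follows that
$$\beta_k\|g_k\|=\frac{\langle N_k^2u_k,w_k\rangle}{1-2p_k+s_k^2}=-2\gamma_k\langle Au_k,w_k\rangle+O(\sqrt{\kappa\gamma_k}\,s_k\omega_k).\tag{8}$$
In particular $|\beta_k|\|g_k\|\le C\omega_k$. Taking $A$-norms in $w_{k+1}=N_k(w_k-\beta_kg_k)$ and using (4) gives $\omega_{k+1}\le C\omega_k$. Hence $\omega_\tau\le C\omega_{\tau-1}\le C\sqrt\Delta$.

**The remaining part.** The vectors $v_k=DG^k(x_0)v_0$ satisfy
$$v_{k+1}=N_kv_k-\dot\gamma_kg_k,\qquad\dot\gamma_k:=2\langle(hI-\gamma_kA)u_k,v_k\rangle/\|g_k\|.$$
Since $g_k=(I+\gamma_kAN_k^{-1})g_{k+1}$, induction gives the exact representation
$$v_k=w_k+\theta_kg_k+AX_kg_k,$$
where $\theta_0=\langle u_0,v_0\rangle/\|g_0\|$, $X_0=0$, and
$$\theta_{k+1}=\theta_k+\beta_k-\dot\gamma_k,\qquad X_{k+1}=X_k-\gamma_k\dot\gamma_kN_k^{-1}.$$
Each $X_k$ is symmetric and commutes with $A$. Substituting the representation into $\dot\gamma_k$ gives
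$$\dot\gamma_k=-2(p_k-h)\theta_k-\frac{2\gamma_k\langle Au_k,w_k\rangle}{\|g_k\|}+O\Big(\frac{s_k^2\|X_k\|}{\gamma_k}\Big).\tag{9}$$
The leading terms involving $w_k$ in (8) and (9) cancel in $\beta_k-\dot\gamma_k$. Thus
$$\theta_{k+1}=\big(1+2(p_k-h)\big)\theta_k+O\Big(\frac{s_k^2\|X_k\|}{\gamma_k}+\frac{\sqrt{\kappa\gamma_k}\,s_k\omega_k}{\|g_k\|}\Big).\tag{10}$$

**Closing the recursion.** Define
$$a_k=\frac{\rho_\tau\theta_k}{\gamma_k},\quad b_k=\frac{\rho_\tau\|X_k\|}{\gamma_k^2},\quad a_*=\max_{k\le\tau}|a_k|,\quad b_*=\max_{k\le\tau}\frac{b_k}{\nu_k}.$$
Then $a_0=a$. By (4), (5) and (10),
$$|a_{k+1}-a_k|\le Cs_k^2(|a_k|+b_k)+C\sqrt\delta\,s_k\omega_k .$$
Summing with (7) and Cauchy–Schwarz gives, for $k\le\tau$,
$$|a_k-a|\le C\delta\,(a_*+b_*+\sqrt\Delta).\tag{11}$$
Next, $\|X_k\|\le2\sum_{j<k}\gamma_j|\dot\gamma_j|$. Using (9), the monotonicity of $\gamma_j$, and (5)–(7),
$$b_k\le\frac C{\gamma_k^2}\sum_{j<k}\gamma_j^2\big((p_j-h)|a_j|+s_j^2b_j\big)+\frac{C\rho_\tau}{\gamma_k}\sum_{j<k}\frac{\sqrt{p_j}\,\omega_j}{\|g_j\|}\le C\big(a_*+\delta b_*+\nu_k\sqrt\Delta\big).$$
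For small $\delta$, this gives $b_*\le C(a_*+\sqrt\Delta)$. Then (11) gives $a_*+b_*\le CS$ and $|a_\tau-a|\le C\delta S$.

Finally, $\theta_\tau g_\tau=a_\tau u_\tau$, so $\xi=(a_\tau-a)u_\tau+AX_\tau g_\tau$. By (5),
$$\|AX_\tau g_\tau\|\le b_\tau s_\tau\le\delta b_*,\qquad|\langle AX_\tau g_\tau,w_\tau\rangle|\le b_\tau\sqrt{p_\tau}\,\omega_\tau\le C\sqrt\delta\,b_*\sqrt\Delta .$$
Both error bounds follow. ∎

### C.2 Proof of Theorem 3 (a)

Translate each client's minimizer to $0$, which does not affect Lipschitz constants. Let $\tau_0=\lceil c\log(8\kappa)\rceil$, and first assume $\tau_0\le\tau<2\tau_0$. Then $h\tau\le\log(8\kappa)+2\le5\sqrt\kappa$, so $\delta\le3\kappa/c\le3/C_0$. For large $C_0$, Lemma 8 gives
$$\|DG^\tau(x_0)v_0\|^2\le a^2+\|w_\tau\|^2+C\sqrt\delta\,(a^2+\Delta)\le2a^2+\tfrac12\big(\|w_0\|^2+\|w_\tau\|^2\big).$$
By (2),
$$\Lambda^2=\frac{f_\tau\gamma_\tau}{f_0\gamma_0}\le2\kappa e^{-\tau/c}\le\tfrac14 .$$
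With $y=\tau/(c\kappa)\le10$, we obtain
$$\|DG^\tau(x_0)\|^2\le\tfrac12(1+e^{-y})\le e^{-y/16}.$$
The last inequality holds at $y=0$ and $y=10$, and in between by convexity of $\log(1+e^{-y})$. Hence $G^\tau$ is $e^{-\tau/(32c\kappa)}$-Lipschitz.

Every $\tau\ge\tau_0$ is a sum of integers in $[\tau_0,2\tau_0)$. Composing these blocks and averaging over clients proves (a). ∎

### C.3 Proof of Theorem 3 (b)

The classes $\mathcal Q_\kappa$ increase with $\kappa$. It suffices to find examples with condition numbers $O(c)$ and $O(e^{\tau/c})$.

**Too little damping.** Take $A=\operatorname{diag}(1,2,20c)$ and $x_0=(1,1,0)$. The local iterates stay in the plane of the first two coordinates, so $\gamma_k\in[h/2,h]$. They never reach $0$. For $h<1$ the first coordinate stays positive. For $h=1$ both coordinates stay nonzero, because then $\gamma_k\in(\frac12,1)$ at each step.

By (1), $DG(x_k)$ is block diagonal. Its planar block has norm at most $1$, by Lemma 6 with $\kappa=2$. Its last entry is $1-20c\gamma_k\le-4$. For $E=\operatorname{span}(e_1,e_3)$ we get $|\operatorname{tr}_EDG^\tau(x_0)|\ge3$. Lemma 7 yields an example in $\mathcal Q_{20c}$.

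**Too few local steps.** By Section D.2, there is an absolute $\sigma_0>0$ such that $\mathcal Q_9$ contains a three-dimensional example whenever $\tau/c\le\sigma_0$.

Now let $\tau/c>\sigma_0$ and put $\kappa=Ke^{\tau/c}$. We will choose a large absolute constant $K$ and a small absolute constant $\delta_1$. If $\kappa/c>\delta_1$, the preceding example already has condition number at most $20\kappa/\delta_1$. Otherwise, $h\tau\le\sqrt\kappa$ gives $\delta\le\kappa/c\le\delta_1$, and Lemma 8 applies to $A=\operatorname{diag}(1,\kappa)$.

The map $G$ preserves the positive quadrant and both of its boundary rays. By continuity, some $x_0$ in the quadrant has $u_\tau=(1,1)/\sqrt2$. Then $\langle u_0,u_\tau\rangle\ge1/\sqrt2$ and $\|g_\tau\|^2\le4f_\tau$. The ratio of the second coordinate of $g_k$ to the first decreases with $k$, so $\langle u_k,Au_k\rangle\ge\kappa/2$ for $k\le\tau$. By (3),
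$$\|g_k\|^2-\|g_{k+1}\|^2\ge\tfrac\kappa2\gamma_k\|g_k\|^2\ge\tfrac\kappa2(f_k-f_{k+1}).$$
With $q=f_\tau/f_0$, summation gives $\|g_0\|^2\ge\frac\kappa2(1-q)f_0$. Hence, by (2),
$$\Lambda^2=q^2\frac{\|g_0\|^2}{\|g_\tau\|^2}\ge\frac{\kappa q(1-q)}8\ge\frac{K(1-e^{-\sigma_0/2})}{16}.$$
Lemma 8 also gives $\|DG^\tau(x_0)-\Lambda u_\tau u_0^\top\|\le1+C\sqrt{\delta_1}(\Lambda+1)$. Therefore
$$\operatorname{tr}DG^\tau(x_0)\ge\Lambda/\sqrt2-2-2C\sqrt{\delta_1}(\Lambda+1).$$
This exceeds $2$ for small $\delta_1$ and large $K$, and Lemma 7 applies. ∎

### C.4 Proof of Corollary 4

By Theorem 3 (b), guaranteed convergence requires $c>\kappa/C_0$ and $\tau>c\log(\kappa/C_0)$. Part (a) with $c=C_0\kappa$ matches this order.

For the second claim, $c=\tau/\log\tau$ gives $e^{\tau/c}=\tau$. Conversely, every $c$ satisfies either $c\le2\tau/\log\tau$ or $e^{\tau/c}\le\sqrt\tau$. ∎

## D Proof of Theorem 5

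### D.1 Area contraction

Smith [14] and Li and Muldowney [7] showed that contraction of areas forces bounded trajectories of smooth flows to converge. We need this principle for maps with finitely many singular points, so we give a proof. It adapts the spanning-surface method of that literature, and its last step follows the idea of Hale and Raugel [4].

**Lemma 9.** Let $d\ge2$ and $\varepsilon>0$. Let $W:\mathbb R^d\to\mathbb R^d$ be $\varepsilon$-Lipschitz and $C^1$ outside a finite set. Suppose that, outside this set, $\operatorname{tr}_EDW\ge25\varepsilon^2$ for every plane $E$. Then every bounded orbit $(x_k)$ of $T=I-W$ converges.

*Proof.* The hypotheses force $\varepsilon\le2/25$. The two largest singular values of $DT$ satisfy
$$\sigma_1\sigma_2\le\tfrac12\max_E\operatorname{tr}_E(DT^\top DT)\le1-24\varepsilon^2.\tag{12}$$

**The steps tend to zero.** First suppose that $W$ is smooth. Let $\Gamma$ be the closed polygon $x_0,x_1,\dots,x_N,x_0$, and put
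$$S=\sum_{k<N}\|W(x_k)\|^2,\qquad B=\|x_N-x_0\|\max_{[x_0,x_N]}\|W\|.$$
Let $\mathcal A$ be the supremum of $\oint_\Gamma\omega$ over smooth 1-forms satisfying $|d\omega(v,v')|\le\|v\wedge v'\|$ everywhere. It is finite by Stokes' theorem. For such a form, (12) gives
$$\oint_{T\Gamma}\omega=\oint_\Gamma T^*\omega\le(1-24\varepsilon^2)\mathcal A .$$

The curves $\Gamma$ and $T\Gamma$ bound the surface $y-sW(y)$, with $y\in\Gamma$ and $s\in[0,1]$. Over the edge $y=x_k-tW(x_k)$, both partial derivatives are within $\varepsilon\|W(x_k)\|$ of $-W(x_k)$. That piece therefore has area at most $3\varepsilon\|W(x_k)\|^2$. The closing edge contributes at most $2B$. Stokes' theorem gives
$$24\varepsilon^2\mathcal A\le3\varepsilon S+2B .$$
The form $-\langle W,dx\rangle/(2\varepsilon)$ is admissible, so $(1-\varepsilon)S-B\le2\varepsilon\mathcal A$. Combining the two inequalities gives $S\le(4+1/\varepsilon)B$.

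Mollification preserves both hypotheses on $W$ and converges uniformly. Passing to the limit with $N$ fixed proves the same inequality for the given $W$. Along a bounded orbit, $B$ is bounded in $N$, and so $W(x_k)\to0$.

**The limit is a single point.** The limit set $\Omega$ is now a compact connected set of fixed points. Suppose it is not a singleton. Then it contains a non-isolated fixed point $p$ near which $T$ is $C^1$, so $1$ is an eigenvalue of $DT(p)$. By (12), this eigenvalue is simple and all others have modulus below $1$.

By the implicit function theorem, the fixed points near $p$ lie on a $C^1$ curve. A nondegenerate continuum has nondegenerate subcontinua in every neighbourhood of each of its points. Hence $\Omega$ contains an arc of this curve. Replace $p$ by an interior point of that arc, where the same spectral facts hold.

Write $x=p+(a,b)$, with $a$ along the eigenvector for $1$ and $b$ in the complementary invariant subspace. Norm that subspace so that $DT(p)$ contracts it. The arc is locally a graph $b=\phi(a)$ with $\phi'(0)=0$. Put $\eta(x)=\|b-\phi(a)\|$. Comparing $x$ with the fixed point $p+(a,\phi(a))$ and using continuity of $DT$, we get
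$$\eta(T(x))\le q\,\eta(x),\qquad\|T(x)-x\|\le C\eta(x)$$
near $p$, for some $q<1$ and $C<\infty$. An orbit that comes close enough to $p$ therefore stays near it and has finite length. Since $p\in\Omega$, our orbit converges, a contradiction. ∎

### D.2 The constants 3 and 8

Write (1) as $DG=I-hJ$, and put $\bar\gamma=\gamma/h\in[1/\kappa,1]$. Then
$$J=2uu^\top+\bar\gamma(I-2uu^\top)H,\qquad\|J\|\le\kappa+2 .$$
With $\alpha=\langle u,Hu\rangle$ and $\Pi=I-uu^\top$, its symmetric part is
$$\tfrac12(J+J^\top)=(2-\bar\gamma\alpha)uu^\top+\bar\gamma\,\Pi H\Pi.\tag{13}$$
Fix $\kappa$ and let $h\tau\to0$. Local steps then never reach a client's minimizer from another point. Away from that minimizer, $G^\tau$ is $C^1$ and
$$DG^\tau(x)=I-h\sum_{k<\tau}J(G^k(x))+O_\kappa\big((h\tau)^2\big).\tag{14}$$

**Convergence.** We may assume $d\ge2$, by adding a coordinate with loss $\mu(f_i)y^2/2$ to each client. Let $t\in[0,1]$ be the squared length of the projection of $u$ onto a plane $E$. By (13),
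$$\operatorname{tr}_EJ\ge(2-\bar\gamma\alpha)t+\bar\gamma(2-t)\ge\min\{2/\kappa,\ 2-\bar\gamma(\alpha-1)\}.$$
On $\mathcal F_\kappa$ we have $\bar\gamma(\alpha-1)\le\kappa-1$. On $\mathcal Q_\kappa$, the inequality $H^{-1}\preceq((\kappa+1)I-H)/\kappa$, familiar from the proof of Kantorovich's inequality, gives
$$\bar\gamma(\alpha-1)=\langle u,H^{-1}u\rangle(\alpha-1)\le\frac{(\kappa+1-\alpha)(\alpha-1)}\kappa\le\frac\kappa4 .$$
Thus $\operatorname{tr}_EJ\ge\lambda(\kappa)>0$ on $\mathcal F_\kappa$ when $\kappa<3$, and on $\mathcal Q_\kappa$ when $\kappa<8$.

By (14), $W=I-T$ is $O_\kappa(h\tau)$-Lipschitz. Outside the clients' minimizers it satisfies $\operatorname{tr}_EDW\ge\lambda(\kappa) h\tau-O_\kappa((h\tau)^2)$. Lemmas 6 and 9 give convergence of every run once $h\tau$ is below a constant depending only on $\kappa$.

**Non-convergence.** Theorem 2 gives $\kappa_{\mathcal F}\le3$. For $\kappa>8$, take the quadratic with Hessian $\operatorname{diag}(1,1,\kappa)$. Choose $x$ such that $u\in\operatorname{span}(e_2,e_3)$ and $\alpha=1+\kappa/2$. Then $\bar\gamma=\frac12$. For $E=\operatorname{span}(e_1,u)$, formula (13) gives $\operatorname{tr}_EJ(x)=2-\kappa/4$. Since $J$ is smooth near $x$, (14) yields
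$$\operatorname{tr}_EDG^\tau(x)=2+h\tau(\kappa/4-2)+O_\kappa\big((h\tau)^2\big).$$
This exceeds $2$ for small $h\tau$, and Lemma 7 completes the proof. ∎
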